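# Mean-Field CB²O: An Osgood Condition on Level Sets Is Sharp for Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus-based bi-level optimization (CB²O) averages only those particles whose lower-level objective value lies below a quantile-based threshold. García Trillos, Li, Riedl and Zhu constructed solutions of its mean-field equation, with isotropic noise and a regularized threshold, when the volume $V(q)$ of the sub-level sets is Lipschitz in the level $q$. They left uniqueness open. We prove uniqueness under their hypotheses and determine how far the Lipschitz condition can be relaxed. For coercive lower-level objectives, and bounded $H^2$ initial densities of finite variance whose support contains a minimizer, an Osgood modulus of continuity for $V$ suffices. For every concave modulus that is not Osgood, in every dimension $d$ and in the usual regime $2\lambda>d\sigma^2$ of drift and noise, we construct an instance in which one smooth initial density has a continuum of solutions. One converges exponentially fast to the bi-level solution. Another, for large weight parameters, comes arbitrarily close to an infeasible point. In particular, coercive Morse objectives guarantee uniqueness exactly when $d\ge2$. We also show that a single plateau of the objective can destroy existence.

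## 1 Introduction

A simple bi-level optimization problem asks for

$$
\theta^*_{\rm good}=\operatorname*{arg\,min}_{\theta\in\Theta}G(\theta),\qquad \Theta=\operatorname*{arg\,min}_{\theta\in\mathbb R^d}L(\theta).
$$

The CB²O method of García Trillos, Li, Riedl and Zhu [1] discards the particles with a large value of $L$ and steers the swarm towards a weighted mean $m$ of the others, with weights $e^{-\alpha G}$. Its analysis rests on the mean-field dynamics

$$
d\bar\theta_t=-\lambda\big(\bar\theta_t-m(\rho_t)\big)\,dt+\sigma\,|\bar\theta_t-m(\rho_t)|\,dB_t,\qquad \rho_t=\operatorname{Law}(\bar\theta_t).\tag{1.1}
$$

Because particles are discarded, $m$ is not stable in the Wasserstein distance [1, Remark 3.1], and the usual contraction argument does not apply. Solutions are obtained by compactness in [1, Theorem 2.4], under the hypothesis, called W3 there, that

$$
V(q)=\operatorname{Vol}\{\theta\in B_R: L(\theta)\le q\}
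$$

is Lipschitz. Here $R$ is a cut-off radius of the method. Uniqueness is posed as an open problem in [1, Section 6].

Hypothesis W3 is restrictive. At a nondegenerate saddle in the plane, $V$ has increments of order $h\log(1/h)$, so W3 fails for the Himmelblau function of [1, Figure 1]. It also fails for the circular constraint $L=(|\theta|^2-1)^2$ of [1, Section 5.2], where $V(q)=2\pi\sqrt q$ for small $q$. One may therefore ask whether any regularity of $V$ is needed. We show that it is, and we identify how much.

### 1.1 Contributions

First, we prove existence whenever $V$ is continuous, and uniqueness under the hypotheses of [1, Theorem 2.4]. For coercive $L$, uniqueness persists if $V$ has a modulus of continuity $\omega$ with

$$
\int_0^1\frac{dh}{\omega(h)}=\infty.\tag{1.2}
$$

This covers both objectives above. The conditions on the initial density are listed in Theorem 2.3.

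Second, our main result shows that (1.2) cannot be weakened (Theorem 2.5). If $2\lambda>d\sigma^2$, every concave modulus violating (1.2) is realized by an instance with a continuum of solutions. For large $\alpha$, these solutions disagree about whether the method succeeds. Near this instance, no particle method approximates the mean-field dynamics uniformly in the initial density (Corollary 2.7).

Third, existence can fail when $V$ has a jump (Proposition 2.8).

These results concern the regularized threshold analyzed in [1]. For the plain quantile, coercive objectives with null level sets need no modulus condition for uniqueness (Proposition 2.4). The non-uniqueness in our example is thus created by the regularization.

### 1.2 Related Works

**Related works in consensus-based optimization.** The underlying method is due to Pinnau, Totzeck, Tse and Martin [2]. Its mean-field equation is well posed [3, 4], and the proofs use Wasserstein stability of the consensus point. Global convergence is proved in [5], from which we borrow a lower bound on the mass of small balls. For bi-level problems, Chao, Sun, Riedl, Khadiv and Etesami [6] replace the selection rule by a smooth one and obtain finite-particle guarantees, taking the existence of a mean-field solution as an assumption. We know of no earlier uniqueness or non-uniqueness result for the equation of [1].

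**Related works in nonlinear diffusions.** Diffusions with quantile-dependent coefficients are studied in [7, 8]. Non-uniqueness for McKean–Vlasov equations goes back at least to Scheutzow [9], and [10] gives examples with Hölder diffusion coefficients. Those examples choose the coefficients freely, whereas in (1.1) only $L$, $G$ and $\rho_0$ are at our disposal.

Condition (1.2) and the model equation $\dot h=\omega(h_+)$ are Osgood's [11]. Our non-existence example is a sliding mode in the sense of Filippov [12]. We also use the classical facts that linear SDEs generate affine flows and that different flows can share their one-point motion [13].

### 1.3 Organization

Section 2 states the results. Section 3 proves existence and uniqueness, Section 4 constructs the examples, and Section 5 concludes.

### 1.4 Notation

We write $B_r(x)$ for the closed ball and $B_r=B_r(0)$. The set $\mathcal P_2$ consists of the probability measures with finite second moment, and $W_p$ is the Wasserstein distance. Measures are identified with their densities. A function is *coercive* if its sub-level sets are bounded.

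A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is *Osgood* if (1.2) holds. Positive constants $c,C$ may change from line to line.

## 2 The Mean-Field CB²O Dynamics and Main Theoretical Results

### 2.1 The Mean-Field CB²O Dynamics

Fix $\alpha,\lambda,\sigma,\delta_q,R>0$ and $\beta\in(0,1)$. We normalize $\min L=0$, so that W3, which is stated for $q\ge0$, concerns all levels. Let $q_a^L[\varrho]=\inf\{q:\varrho(L\le q)\ge a\}$. Following [1, Section 2.1], set

$$
\bar q^L[\varrho]=\frac2\beta\int_{\beta/2}^{\beta}q_a^L[\varrho]\,da,\qquad
Q[\varrho]=\{\theta\in B_R:L(\theta)\le\bar q^L[\varrho]+\delta_q\},
$$

$$
m(\varrho)=\frac{\int_{Q[\varrho]}\theta\,e^{-\alpha G}\,d\varrho}{\int_{Q[\varrho]}e^{-\alpha G}\,d\varrho}.
$$

We call $\bar q^L[\varrho]+\delta_q$ the *threshold*. For $y\in\mathbb R^d$ let

$$
\mathcal A_y\phi=-\lambda(\theta-y)\cdot\nabla\phi+\tfrac{\sigma^2}{2}|\theta-y|^2\Delta\phi.
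$$

The Fokker–Planck equation of (1.1) is

$$
\partial_t\rho_t=\mathcal A^*_{m(\rho_t)}\rho_t.\tag{2.1}
$$

**Definition 2.1 (Solution).** A solution of (2.1) is a weakly continuous curve of probability measures with $\rho_t(Q[\rho_t])>0$ such that

$$
\int\phi\,d\rho_t=\int\phi\,d\rho_0+\int_0^t\!\!\int\mathcal A_{m(\rho_s)}\phi\,d\rho_s\,ds\qquad\text{for all }t\text{ and all }\phi\in C_c^\infty(\mathbb R^d).
$$

If $t\mapsto m(\rho_t)$ is continuous, this is equivalent to the differential form used in [1].

With $\chi(x)=\min\{1,2(1-x/\beta)_+\}$, Fubini's theorem gives

$$
\bar q^L[\varrho]=\int_0^\infty\chi\big(\varrho(L\le q)\big)\,dq.\tag{2.2}
$$

The quantity $\bar q^L$ is monotone in $L$ and satisfies $|\bar q^L-\bar q^{L'}|\le\|L-L'\|_\infty$. For Lipschitz $L$, formula (2.2) yields

$$
|\bar q^L[\varrho]-\bar q^L[\tilde\varrho]|\le\tfrac2\beta\operatorname{Lip}(L)\,W_1(\varrho,\tilde\varrho).\tag{2.3}
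$$

### 2.2 Well-Posedness under an Osgood Condition

**Assumption 2.2.** We consider the following conditions.

- **S1.** $L$ and $G$ are continuous. The measure $\rho_0\in\mathcal P_2$ has a density, and its support contains a global minimizer of $L$ in the interior of $B_R$.
- **S2.** The set $\{L=q\}\cap B_R$ is Lebesgue null for every $q\ge\delta_q$.
- **S3($\omega$).** There is a constant $C$ with $V(q+h)-V(q-h)\le C\omega(h)$ for all $q\ge\delta_q$ and $h>0$.

Condition S3($\omega$) implies S2, and W3 implies S3($\omega$) for $\omega(h)=h$.

**Theorem 2.3 (Existence and uniqueness).** *Assume S1.*

*(i) Under S2, equation (2.1) has a solution on $[0,\infty)$ with a continuous consensus point.*

*(ii) Let $\rho_0\in H^2\cap L^\infty$ and assume S3($\omega$). Suppose that either (a) $L$ is coercive and $\omega$ is Osgood, or (b) $L$ is Lipschitz and $\omega(h)=h$. Then the solution is unique on every time interval.*

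Case (b) contains the setting of [1, Theorem 2.4] and answers the uniqueness question raised there. The next statement concerns the selection rule that [1] uses in its experiments.

**Proposition 2.4 (Uniqueness for the plain quantile).** *Replace $Q[\varrho]$ by $\{L\le q^L_\beta[\varrho]\}$. Let $L,G$ be continuous, let $L$ be coercive with Lebesgue null level sets, and let $\rho_0\in H^2\cap\mathcal P_2$. Then (2.1) has at most one solution.*

### 2.3 Ill-Posedness beyond the Osgood Condition

Call $(L,G,\rho_0)$ a *regular instance* if $L$ is Lipschitz and coercive with unique global minimizer $\theta^*_{\rm good}=0$, $G$ is smooth and bounded, and $\rho_0$ is a positive Schwartz density. Such an instance meets every hypothesis of [1, Theorem 2.4] except possibly W3.

**Theorem 2.5 (Non-uniqueness for every non-Osgood modulus).** *Let $d\ge1$, $2\lambda>d\sigma^2$, $\beta\in(0,1)$ and $\delta_q>0$. Let $\omega$ be a modulus that is not Osgood. There are a regular instance and a point $z$, with $|z|>3$ and $L(z)>\delta_q$, such that for every $R\ge|z|+1$ condition S3($\omega$) holds and the following is true.*

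*(i) For every $\alpha>0$, equation (2.1) has a continuum of solutions on $[0,\infty)$ starting from $\rho_0$. They are Schwartz functions at all times and have continuous consensus points.*

*(ii) One of them, $\bar\rho$, does not depend on $\alpha$ and satisfies*

$$
W_2^2(\bar\rho_t,\delta_{\theta^*_{\rm good}})=W_2^2(\rho_0,\delta_{\theta^*_{\rm good}})\,e^{-(2\lambda-d\sigma^2)t}\qquad\text{for all }t\ge0.
$$

*(iii) Another one, $\tilde\rho^\alpha$, satisfies, locally uniformly in $t$,*

$$
\lim_{\alpha\to\infty}W_2^2(\tilde\rho^\alpha_t,\delta_z)=W_2^2(\rho_0,\delta_z)\,e^{-(2\lambda-d\sigma^2)t}.
$$

Near the origin, both objectives are positive multiples of $|\theta|^2$. The instance therefore also satisfies the assumptions A1–A5 of the convergence result [1, Theorem 2.7]. The two theorems are compatible, since there $\beta$ and $\delta_q$ are chosen after the instance and here they are chosen before it.

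**Corollary 2.6 (Morse objectives).** *If $d\ge2$, $L$ is a smooth coercive Morse function, S1 holds and $\rho_0\in H^2\cap L^\infty$, then (2.1) has exactly one solution. If $d=1$, the objective in Theorem 2.5 can be taken to be a smooth Morse function, for $\omega(h)=\sqrt h$.*

The next consequence limits the mean-field approximation results asked for in [1, Remark 1.1].

**Corollary 2.7 (No locally uniform mean-field approximation).** *In the setting of Theorem 2.5 there are $T,c>0$ and densities $\rho_0^\varepsilon$, converging to $\rho_0$ in the Schwartz space as $\varepsilon\to0$, with the following property. Take any $N$ and any randomized procedure that turns $N$ points into a measure in $\mathcal P_2$. For each sufficiently small $\varepsilon>0$, the procedure fails on one of the two data $\rho_0^{\pm\varepsilon}$: given $N$ independent samples of that datum, its output is, with probability at least $1/3$, at $W_2$-distance at least $c$ from the time-$T$ value of every solution starting from that datum.*

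This applies in particular to [1, Algorithm 1] and its regularized version, with any step size. It does not exclude convergence for each fixed datum.

**Proposition 2.8 (Non-existence).** *Let $d\ge1$, $2\lambda>d\sigma^2$, $\beta\in(0,1)$ and $\alpha,\delta_q>0$. There is a regular instance with smooth $L$, constant on a ball, such that for all large $R$ equation (2.1) has no solution on any interval $[0,T]$ with $T>0$.*

## 3 Proof Details for Section 2.2

### 3.1 Proof Sketch

For a prescribed consensus path, the linear Fokker–Planck equation is solved by averaging random affine images of $\rho_0$. This gives compactness in $L^1$, and hence existence. It also shows that $\rho_t$ is Lipschitz in the path for the $L^1$ norm in time. That norm leads to (1.2), whereas the $L^2$ norm supplied by Itô's isometry would require the stronger condition $\int_0^1h\,\omega(h)^{-2}dh=\infty$.

### 3.2 An Affine Representation of the Linear Equation

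Fix $T>0$. A *path* is a measurable map $u:[0,T]\to B_R$. Let $\mathsf W$ be a $d\times d$ matrix of independent Brownian motions, and consider

$$
dX_t=(-\lambda\,dt+\sigma\,d\mathsf W_t)(X_t-u_t).\tag{3.1}
$$

Since $d\mathsf W_t\,v$ has covariance $|v|^2\,\mathrm{Id}\,dt$, the generator of (3.1) is $\mathcal A_{u_t}$. Its solution is $X_t=\Phi_tX_0+\psi^u_t$, where $\Phi_0=\mathrm{Id}$, $\psi_0^u=0$ and

$$
d\Phi=(-\lambda\,dt+\sigma\,d\mathsf W)\Phi,\qquad d\psi^u=(-\lambda\,dt+\sigma\,d\mathsf W)(\psi^u-u).
$$

The matrix $\Phi$ does not depend on $u$, and $\psi^u$ is linear in $u$. The inverse of $\Phi$ solves $d\Phi^{-1}=\Phi^{-1}((\lambda+\sigma^2)dt-\sigma\,d\mathsf W)$. Hence all moments of $\Phi_t$, $\Phi_t^{-1}$ and $\psi_t^u$ are bounded, uniformly in $t\le T$ and $u$.

Let $S^u_{s,t}g$ be the expected push-forward of $g$ under the flow of (3.1) from time $s$ to time $t$. Put

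$$
\rho^u_t(\theta)=S_{0,t}^u\rho_0(\theta)=\mathbb E\Big[|\det\Phi_t|^{-1}\rho_0\big(\Phi_t^{-1}(\theta-\psi^u_t)\big)\Big].\tag{3.2}
$$

For integers $j\ge0$ and $n\in\mathbb Z$, let $\|g\|_{j,n}=\sum_{|\gamma|\le j}\|(1+|\theta|)^n\partial^\gamma g\|_{L^2}$.

**Lemma 3.1.** *Let $\rho_0\in\mathcal P_2$ be a density. The following statements hold uniformly in the paths $u,\tilde u$ and in $s\le t\le T$.*

*(a) $\rho^u$ is the only weakly continuous probability solution of $\partial_t\rho=\mathcal A^*_{u_t}\rho$ starting from $\rho_0$.*

*(b) $S^u_{s,t}$ is bounded on $L^\infty$ and for each norm $\|\cdot\|_{j,n}$.*

*(c) $W_2(\rho^u_t,\rho^{\tilde u}_t)\le C\|u-\tilde u\|_{L^2(0,t)}$ and $W_2(\rho^u_t,\rho^u_s)\le C\sqrt{t-s}$.*

*(d) $\|\rho^u_t-\rho^{\tilde u}_t\|_{j,-1}\le C_j\|\rho_0\|_{H^{j+2}}\|u-\tilde u\|_{L^1(0,t)}$.*

*(e) $\rho^u_t(B_r(x))\ge c(x,r)\,\rho_0(B_{r/2}(x))$ for all $x\in\mathbb R^d$ and $r>0$.*

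*Proof.* (a) We use the superposition principle of [14]. It states that a weakly continuous probability solution of a Fokker–Planck equation with locally bounded diffusion matrix $A$ and drift $b$ is the marginal flow of a solution of the martingale problem, provided that $(\|A\|+|b\cdot\theta|)/(1+|\theta|)^2$ is integrable against $d\rho_t\,dt$. Here this function is bounded. The martingale problem is well posed because the coefficients of (3.1) are Lipschitz in space.

(b) In each of these norms, the push-forward under $\theta\mapsto A\theta+b$ has operator norm bounded by a polynomial in $|A|$, $|A^{-1}|$ and $|b|$. Take expectations.

(c) Itô's formula and Grönwall's inequality give $\mathbb E|\psi_t^u-\psi_t^{\tilde u}|^2\le C\int_0^t|u-\tilde u|^2$ and $\mathbb E|X_t-X_s|^2\le C(t-s)$.

(d) Let first $\rho_0$ be a Schwartz function and let the paths be continuous. For $f\in C_c^\infty$, the solution of the backward equation for $\tilde u$ with terminal value $f$ has bounded spatial derivatives, because the flow is affine. Applying Itô's formula to it along (3.1) gives Duhamel's formula

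$$
\rho^u_t-\rho_t^{\tilde u}=\int_0^tS^{\tilde u}_{s,t}\big(\mathcal A^*_{u_s}-\mathcal A^*_{\tilde u_s}\big)\rho_s^u\,ds.
$$

The function $|\theta-u_s|^2-|\theta-\tilde u_s|^2$ is affine in $\theta$, with coefficients of size $O(|u_s-\tilde u_s|)$. Therefore

$$
\|(\mathcal A^*_{u_s}-\mathcal A^*_{\tilde u_s})g\|_{j,-1}\le C|u_s-\tilde u_s|\,\|g\|_{j+2,0},
$$

and (b) gives the claim. The general case follows by approximation, using (b), (c) and weak lower semicontinuity of the norm.

(e) We follow the idea of [5, Proposition 4.6]. Put $y=\theta-x$, $g=(r^2-|y|^2)_+$ and $D=|\theta-u_t|$. Then

$$
\mathcal A_{u_t}g^3\ge-6\lambda g^2D|y|+\sigma^2D^2\big(12g|y|^2-3d\,g^2\big).
$$

Where $d\,g\le2|y|^2$, the right-hand side is at least

$$
-6\lambda g^2D|y|+6\sigma^2g(D|y|)^2\ge-\frac{3\lambda^2}{2\sigma^2}g^3.
$$

Elsewhere $g\ge2r^2/(d+2)$ and the right-hand side is bounded. Thus $\mathcal A_{u_t}g^3\ge-Cg^3$, and Grönwall's inequality applies to $\int g^3\,d\rho^u_t$. ∎

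By (a), the solutions of (2.1) are exactly the curves $\rho^u$ with $u_t=m(\rho_t^u)$. By (b), Schwartz data remain Schwartz. For such data the equation shows that $t\mapsto\rho^u_t$ is Lipschitz with values in $C^2$ of any ball, uniformly in $u$.

### 3.3 Proofs of Theorem 2.3 and Proposition 2.4

*Proof of Theorem 2.3.* Under S1, every set $Q[\varrho]$ contains a fixed ball around a minimizer of $L$ in the support of $\rho_0$. By Lemma 3.1(e), the denominator of $m(\rho_t^u)$ is bounded below, uniformly in $u$ and $t\le T$. By tightness, there is $q_{\max}$ with $q^L_\beta[\rho_t^u]\le q_{\max}$ for all these $u$ and $t$.

**Step 1: Existence.** By (3.2),

$$
\|\rho_t^u(\cdot+y)-\rho_t^u\|_{L^1}\le\mathbb E\|\rho_0(\cdot+\Phi_t^{-1}y)-\rho_0\|_{L^1}.
$$

The right-hand side tends to zero with $y$, uniformly in $t\le T$. Second moments are bounded, so the closure $\mathcal K$ of the set of all $\rho_t^u$ is compact in $L^1$ by the Kolmogorov–Riesz theorem.

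If $\varrho_n\to\varrho$ in $\mathcal K$, the thresholds converge by (2.2). By S2, the indicators of $Q[\varrho_n]$ then converge almost everywhere. Hence $m$ is continuous on $\mathcal K$. On this compact set, $W_1$ and the $L^1$ norm induce the same topology, so $m$ is uniformly continuous for $W_1$.

By Lemma 3.1(c), the map $u\mapsto(m(\rho^u_t))_{t\le T}$ is a continuous self-map of $C([0,T],B_R)$ with equicontinuous image. Schauder's theorem gives a fixed point. The Arzelà–Ascoli theorem and a diagonal argument in $T$ give a solution on $[0,\infty)$.

**Step 2: Uniqueness.** Let $\rho^u$ and $\rho^{\tilde u}$ be solutions, and put $M_t=\int_0^t|u_s-\tilde u_s|\,ds$. Let $\Delta_t$ be the distance between their thresholds. Lemma 3.1(d) gives

$$
\|\rho^u_t-\rho^{\tilde u}_t\|_{L^1(E)}\le C_EM_t\qquad\text{for every bounded set }E.\tag{3.3}
$$

Both densities are bounded, and by S3($\omega$) the two selected sets differ by a set of volume at most $C\omega(\Delta_t)$. The denominators are bounded below, so

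$$
|u_t-\tilde u_t|\le CM_t+C\omega(\Delta_t).\tag{3.4}
$$

In case (a), apply (3.3) to $E=\{L\le q_{\max}\}$. Formula (2.2) gives $\Delta_t\le CM_t$. By concavity of $\omega$, inequality (3.4) becomes $\dot M\le C\omega(M)$. Since $M_0=0$, condition (1.2) forces $M\equiv0$.

In case (b), inequality (2.3) and Lemma 3.1(c) give $\Delta_t\le C\|u-\tilde u\|_{L^2(0,t)}$. Hence $|u_t-\tilde u_t|^2\le C\int_0^t|u_s-\tilde u_s|^2ds$, and $u=\tilde u$. ∎

**Remark 3.2 (Limits of solutions).** Assume S1 and S2, and let $\rho_0^n\to\rho_0$ in $L^1$ with bounded second moments. The operators $S^u_{0,t}$ are contractions on $L^1$, so $\mathcal K$ stays compact if the evolutions of all $\rho^n_0$ are included. For large $n$, the consensus paths of any solutions starting from $\rho_0^n$ are then equicontinuous, as in Step 1. A subsequence of these solutions converges at each time, in $L^1$ and in $W_1$, to a solution that starts from $\rho_0$ and has a continuous consensus point.

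*Proof of Proposition 2.4.* Two solutions on $[0,T]$ are tight, so their quantiles are bounded. Their selected sets lie in a common ball $E$. The consensus paths are therefore bounded, and Lemma 3.1 applies.

Let $\varrho,\tilde\varrho$ be the two densities at time $t$, with $\beta$-quantiles $q\le\tilde q$. Both selected sets have mass exactly $\beta$, so

$$
\tilde\varrho(q<L\le\tilde q)=\varrho(L\le q)-\tilde\varrho(L\le q).
$$

It follows that $\|\mathbf 1_{\{L\le q\}}\varrho-\mathbf 1_{\{L\le\tilde q\}}\tilde\varrho\|_{L^1}\le2\|\varrho-\tilde\varrho\|_{L^1(E)}$. With (3.3) this gives $\dot M\le CM$, and hence $M\equiv0$. ∎

## 4 Proof Details for Section 2.3

### 4.1 Proof Sketch

We first build a symmetric solution whose consensus point stays at the origin. Its threshold equals a value $q_c$ on a whole time interval and never exceeds it. Tangency of finite order would not be enough for moduli close to the Osgood borderline, so we obtain exact constancy by solving a Volterra equation for the radial profile of $L$.

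Next we tilt $L$ slightly, so that the threshold rises when the consensus point moves in a certain direction. Far out in that direction we place a decoy well with bottom value $q_c$. If the threshold exceeds $q_c$ by $h$, the decoy contributes volume of order $\omega(h)$ and attracts the consensus point. This raises the threshold further, so that $h$ behaves like a solution of $\dot h=\omega(h_+)$.

### 4.2 A Reference Solution with a Constant Threshold

Let $\mu=\lambda-(d-2)\sigma^2/2$, which is positive. For a constant path $u\equiv y$, Itô's formula gives

$$
|X_t-y|=\Lambda_t|X_0-y|,\qquad\Lambda_t=e^{-\mu t+\sigma\mathsf b_t},\tag{4.1}
$$

where $\mathsf b$ is a scalar Brownian motion independent of $X_0$. If $y=0$ and $X_0$ has a radial law, then $X_t$ has the law of $\Lambda_tX_0$. We write $\bar\rho_t$ for the evolution of $\rho_0$ along $u\equiv0$.

The *window* of a positive density $\varrho$ is the annulus $\{r_-<|\theta|<r_+\}$ determined by $\varrho(B_{r_-})=\beta/2$ and $\varrho(B_{r_+})=\beta$.

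**Lemma 4.1.** *There are a density $\rho_0$, a smooth function $\ell$ on $[0,\infty)$, times $0<t_0<t_1$, a number $q_*\in(0,\delta_q)$ and a centered open annulus $\mathsf A$ with the following properties.*

*(a) $\rho_0$ is a mixture of centered isotropic Gaussians. It is Schwartz, and real-analytic away from the origin.*

*(b) $\ell$ is a multiple of $r^2$ near zero and is affine for large $r$. Moreover, $\ell'>0$ on $(0,\infty)$.*

*(c) The function $J(t)=\bar q^{\ell(|\cdot|)}[\bar\rho_t]$ satisfies $J=q_*$ on $[0,t_0]$, $J\le q_*$ on $[0,t_1]$, and $\sup_{t\ge t_1}J(t)<q_*$.*

*(d) For $t\le t_1$, the window of $\bar\rho_t$ contains the closure of $\mathsf A$, and $\ell(r_+)<\delta_q$.*

*Proof.* **Step 1: A sign property.** Let $Z$ be a standard Gaussian vector with density $g(|\theta|)$, and put $F_0(t,r)=\mathbb P(\Lambda_t|Z|\le r)$. This function is smooth for $r>0$, and $\partial_rF_0>0$. By the divergence theorem,

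$$
\partial_tF_0(0,r)=|\partial B_r|\,r\,g(r)\big(\lambda+\sigma^2-\sigma^2r^2/2\big).
$$

Thus $f_0(y)=\partial_tF_0(0,e^y)$ changes sign once, from positive to negative, at some $y_0$. The semigroup property gives $\partial_tF_0(t,r)=\mathbb E[\partial_tF_0(0,r/\Lambda_t)]$. For $t>0$, the sign of $\partial_tF_0(t,e^y)$ is therefore that of

$$
\int f_0(x)\exp\Big(-\frac{x^2}{2\sigma^2t}+\frac{(y+\mu t)(x-y_0)}{\sigma^2t}\Big)dx.
$$

This integral is strictly decreasing in $y$, because $f_0(x)(x-y_0)<0$ for $x\ne y_0$. Hence

$$
\partial_tF_0(t,r)\le0\quad\Longrightarrow\quad\partial_tF_0(t,r')<0\quad\text{for all }r'>r.\tag{4.2}
$$

**Step 2: An interior maximum.** Pick $r_1>e^{y_0}$ with $F_0(0,r_1)>\beta$, and put $\vartheta=\beta/F_0(0,r_1)\in(\beta,1)$. Define

$$
F^n(t,r)=\vartheta F_0(t,r)+(1-\vartheta)F_0(t,r/n),\qquad F^\infty=\vartheta F_0.
$$

For finite $n$, this is the radial distribution function of the evolution of a mixture of two Gaussians. For $n\le\infty$, define $r^n_\pm(t)$ by $F^n(t,r_-^n)=\beta/2$ and $F^n(t,r_+^n)=\beta$. Set

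$$
J^n[p](t)=\int_0^\infty p(r)\chi(F^n(t,r))\,dr,\qquad\text{so that}\qquad
\frac{d}{dt}J^n[p]=-\frac2\beta\int_{r_-^n}^{r_+^n}p\,\partial_tF^n\,dr.
$$

For finite $n$ and positive $p$, formula (2.2) identifies $J^n[p]$ as the averaged quantile of the radial objective with slope $p$.

Choose a smooth $p_0$ that is positive on $(0,\infty)$, equals $2r$ near zero and is constant for large $r$. Make it so large just to the left of $r_+^\infty(0)=r_1$ that $J^\infty[p_0]$ has positive derivative at $t=0$.

Since $\Lambda_t\to0$ in probability and $\vartheta>\beta$, we have $J^\infty[p_0](t)\to0$ as $t\to\infty$. All global maximizers of this function are therefore positive times. At each of them $\int_{r^\infty_-}^{r^\infty_+}p_0\,\partial_tF^\infty dr=0$, so (4.2) gives $\partial_tF^\infty(t,r^\infty_+)<0$.

Now $J^n[p_0]\le J^\infty[p_0]$, and $F^n$, $\partial_tF^n$, $r_\pm^n$ and $J^n[p_0]$ converge locally uniformly as $n\to\infty$. Hence, for large $n$, every global maximizer of $J^n[p_0]$ is positive and satisfies $\partial_tF^n(t,r^n_+)<0$.

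Fix such an $n$ and drop it from the notation. Let $t_*$ be the last global maximizer of $J_0=J[p_0]$, and let $q_*=J_0(t_*)$. Since $\dot r_+=-\partial_tF/\partial_rF$, there is an interval $I=[t_*-b,t_*+b]\subset(0,\infty)$ on which $\dot r_+>0$ and $\max_Ir_-<\min_Ir_+$. Choose $\mathsf A$ with radii strictly between these two numbers.

**Step 3: Flattening the maximum.** Let $v$ vanish below $r_+(t_*-b)$. For $t\in I$,

$$
J[v](t)=\frac2\beta\int_{r_+(t_*-b)}^{r_+(t)}v(r)\big(\beta-F(t,r)\big)\,dr,
$$

and consequently

$$
\frac\beta2J[v]''(t)=-\partial_tF(t,r_+)\,\dot r_+\,v(r_+)-\int_{r_+(t_*-b)}^{r_+(t)}v\,\partial_t^2F\,dr.
$$

The right-hand side is a Volterra operator of the second kind acting on $v\circ r_+$. Its kernel is smooth and its leading coefficient is positive. Thus, for each smooth $f$ on $I$ vanishing near $t_*-b$, there is a smooth $v$ on $r_+(I)$, vanishing near the left endpoint, with $J[v]=f$ on $I$. It satisfies

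$$
v(r_+(t))=\kappa(t)f''(t)+O\big(\|f''\|_{L^1(I)}\big),\tag{4.3}
$$

where $\kappa$ is a fixed positive continuous function.

For small $\eta>0$, insert a pause into $J_0$:

$$
P(t)=\begin{cases}J_0(t),&t\le t_*,\\ q_*,&t_*\le t\le t_*+3\eta,\\ J_0(t-3\eta),&t\ge t_*+3\eta.\end{cases}
$$

This function is $C^{1,1}$ because $J_0'(t_*)=0$. Let $P_\eta$ be its convolution with a smooth probability density supported in $[-\eta,\eta]$. Then $P_\eta\le q_*$, with equality on $[t_*+\eta,t_*+2\eta]$.

The difference $P_\eta-J_0$ is $O(\eta)$ in $C^1(I)$. Its second derivative is $O(\eta)$ outside $[t_*-\eta,t_*+4\eta]$. Inside that interval it is bounded, and it is at least $-O(\eta)$ because $J_0''(t_*)\le0$.

Take $f=\zeta\,(P_\eta-J_0)$, where $\zeta\ge0$ is a fixed smooth function that vanishes near $t_*-b$ and equals one from $t_*-b/2$ on. By (4.3), we have $v\ge-O(\eta)$ and $\|v\|_{L^1}=O(\eta)$. Extend $v$ smoothly, with support in a fixed compact subset of $(0,\infty)$, keeping both bounds.

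For small $\eta$, the slope $p=p_0+v$ is positive on $(0,\infty)$. Moreover, $J[p]=P_\eta$ on $[t_*,t_*+b]$, and

$$
\sup_{t\ge t_*+b}J[p](t)\le\sup_{t\ge t_*+b}J_0(t)+O(\eta)<q_*.
$$

Let $\rho_0$ be the evolved Gaussian mixture at time $t_*+\eta$, and make this the new time origin. Put $t_0=\eta$, $t_1=b-\eta$ and $\ell(r)=\int_0^rp$. Multiplying $\ell$ and $q_*$ by a small constant gives (b)–(d).

For (a), the Schwartz property follows from Lemma 3.1(b) and the mixture property from (4.1). The density of $\log|\theta|$ under $\rho_0$ is a Gaussian convolution, which gives analyticity. ∎

### 4.3 The Response of the Threshold to the Consensus Point

Define $r_0$ by $\ell(r_0)=2\delta_q$. We write $\rho^z$ for the evolution of $\rho_0$ along the constant path $u\equiv z$.

**Lemma 4.2.** *There is a smooth function $L_1$ that equals $\ell(|\theta|)$ outside a compact subset of $\mathsf A$, has positive radial derivative away from the origin, and has the following properties.*

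*(a) $\bar q^{L_1}[\bar\rho_t]\le q_*$ for all $t\ge0$, with equality on $[0,t_0]$.*

*(b) There is a $C^2(B_{r_0})$-neighborhood $\mathcal U$ of $\rho_0$ among probability densities on which $q_\beta^{L_1}<\delta_q$. There are bounded Lipschitz maps $a,K:\mathcal U\to\mathbb R$ and $k:\mathcal U\to\mathbb R^d$ such that each Schwartz solution of $\partial_t\rho=\mathcal A^*_{u_t}\rho$ satisfies*

$$
\frac{d}{dt}\bar q^{L_1}[\rho_t]=a(\rho_t)+k(\rho_t)\cdot u_t+K(\rho_t)|u_t|^2\tag{4.4}
$$

*for almost every $t$ while it stays in $\mathcal U$. The vector $k_0=k(\rho_0)$ is nonzero. On $\mathcal U$ we have $|k-k_0|\le|k_0|/4$ and $K\ge c>0$.*

*(c) Let $\hat L=\min\{L_1,\delta_q\}$. If $|z|$ is large enough, then $\bar q^{\hat L}[\rho_t^z]>q_*$ for all $t>0$.*

*Proof.* **Step 1: The tilt.** Write

$$
\mathcal A_y^*\varrho=\mathcal A_0^*\varrho+y\cdot U[\varrho]+\tfrac{\sigma^2}{2}|y|^2\Delta\varrho,\qquad U[\varrho]=-\lambda\nabla\varrho-\sigma^2\Delta(\theta\varrho).
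$$

The first component $U_1$ of $U[\rho_0]$ is $\theta_1$ times an analytic function of $|\theta|>0$. Since $\int\theta_1U_1=\lambda$, it does not vanish identically on any centered annulus. Take a nonzero radial $\zeta_0\in C_c^\infty(\mathsf A)$ with $\zeta_0\ge0$, and set

$$
L_1=\ell(|\theta|)+\gamma\,\zeta_0U_1
$$

with $\gamma>0$ small. The radial derivative remains positive.

If the window of $\varrho$ contains $\mathsf A$, then

$$
\bar q^{L_1}[\varrho]=\frac2\beta\int_{r_-<|\theta|<r_+}L_1\,d\varrho.
$$

The tilt is odd, so it does not change this value when $\varrho$ is even. For arbitrary $\varrho$, it changes the value by $O(\gamma)$. Lemma 4.1(c) and (d) now give (a).

**Step 2: The response.** For $\varrho$ near $\rho_0$, the window contains $\mathsf A$ and its radii are Lipschitz in $\varrho$. The quantiles of $L_1$ at $\beta/2$ and $\beta$ are $\ell(r_-)$ and $\ell(r_+)<\delta_q$. Differentiating (2.2) gives

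$$
\frac{d}{dt}\bar q^{L_1}[\rho_t]=\int f_{\rho_t}\,\mathcal A^*_{u_t}\rho_t\,d\theta,\qquad
f_\varrho=-\frac2\beta\int_{\ell(r_-)}^{\ell(r_+)}\mathbf 1_{\{L_1\le q\}}\,dq.
$$

The function $f_\varrho$ is supported in $B_{r_0}$ and, in the supremum norm, is Lipschitz in $\varrho$. This proves (4.4) with the Lipschitz maps

$$
a=\int f_\varrho\,\mathcal A_0^*\varrho,\qquad k=\int f_\varrho\,U[\varrho],\qquad K=\frac{\sigma^2}2\int f_\varrho\,\Delta\varrho.
$$

We have $f_{\rho_0}=f^{\rm rad}+\frac{2\gamma}\beta\zeta_0U_1$, where $f^{\rm rad}$ is radial, nondecreasing and not constant. By parity,

$$
k_0\cdot e_1=\frac{2\gamma}\beta\int\zeta_0U_1^2>0,\qquad K(\rho_0)=-\frac{\sigma^2}2\int\nabla f^{\rm rad}\cdot\nabla\rho_0>0.
$$

The second inequality holds because $\rho_0$ has negative radial derivative. Shrinking $\mathcal U$ completes the proof of (b).

**Step 3: A distant consensus point.** Let $\nu_\tau=\rho_0*\mathcal N(0,\sigma^2\tau\,\mathrm{Id})$. By Lemma 4.1(a), the radial quantiles of $\nu_\tau$ increase strictly with $\tau$. For $\gamma=0$, the quantity $\bar q^{\hat L}[\nu_\tau]$ is therefore nondecreasing and exceeds $q_*$ for $\tau>0$. The tilt has no effect on a fixed interval of small $\tau$, and an effect $O(\gamma)$ elsewhere. We can thus fix $\gamma$ so small that

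$$
\bar q^{\hat L}[\nu_\tau]>q_*\qquad\text{for all }\tau>0.\tag{4.5}
$$

Put $t=\tau/|z|^2$, and note that $\psi_t^z=(\mathrm{Id}-\Phi_t)z$. We treat three ranges of $\tau$.

For $\tau\le1$, the moments of $\psi^z_t$ are bounded uniformly in $|z|\ge1$. By (3.2), so are the derivatives of $\rho^z_t$. The equation then gives $\|\rho_t^z-\rho_0\|_{C^2(B_{r_0})}\le C|z|^2t=C\tau$. Hence $\rho_t^z\in\mathcal U$ for $\tau\le\tau_1$, with $\tau_1>0$ independent of $z$. For large $|z|$, the last term of (4.4) dominates, so the averaged quantile increases strictly on this range.

By (4.1), the density of $\log|X_t-z|$ is at most $(2\pi\sigma^2t)^{-1/2}$. The event $X_t\in B_{r_0}$ confines this variable to an interval of length $O(1/|z|)$. Thus $\rho_t^z(B_{r_0})\le C/\sqrt\tau<\beta/2$ for $\tau\ge\tau_2$, with $\tau_2$ independent of $z$. On this range, $\bar q^{\hat L}[\rho^z_t]=\delta_q>q_*$.

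Finally, $\Phi_t=\mathrm{Id}+\sigma\mathsf W_t+O_{L^2}(t)$, and $\mathsf W_tz$ has law $\mathcal N(0,\tau\,\mathrm{Id})$. So $W_2(\rho^z_t,\nu_\tau)\to0$ as $|z|\to\infty$, uniformly for $\tau\in[\tau_1,\tau_2]$. Inequalities (2.3) and (4.5) settle this last range. ∎

### 4.4 The Decoy Well

Fix a positive multiple $z$ of $k_0$ such that $|z|>r_0+3$ and Lemma 4.2(c) holds. Let $R\ge|z|+1$ and $q_c=q_*+\delta_q$. On $B_1(z)$ we have $L_1>2\delta_q>q_c$. We use a Lipschitz function $L$ that satisfies S3($\omega$) and

$$
\begin{aligned}
&L=L_1\ \text{ outside }B_1(z),\qquad q_c<L\le L_1\ \text{ on }B_1(z)\setminus\{z\},\\
&L(\theta)=q_c+\omega^{-1}(|\theta-z|^d)\ \text{ near }z.
\end{aligned}\tag{4.6}
$$

One such function is $\min\{L_1,\,q_c+\varphi(|\theta-z|)\}$, where $\varphi(r)=\omega^{-1}(r^d)$ for small $r$ and $\varphi$ is continued affinely with a large slope. It is Lipschitz because $\omega^{-1}$ is convex. For small $h$, its sub-level set at height $q_c+h$ near $z$ has volume $\operatorname{Vol}(B_1)\,\omega(h)$. Apart from this, the sub-level volumes in $B_R$ of both functions in the minimum are Lipschitz at the relevant levels. Since $\omega$ is subadditive, S3($\omega$) follows.

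Let $G$ be smooth and bounded, with $G=|\theta|^2$ on $B_{r_0}$, $G=|\theta-z|^2-1$ on $B_1(z)$, and $G\ge0$ elsewhere. Then $(L,G,\rho_0)$ is a regular instance. We have $\hat L\le L\le L_1$, and these three functions have the same averaged quantile on $\mathcal U$.

Let $\bar\rho^{\,\varepsilon}_s$ be the image of $\bar\rho_s$ under the dilation $\theta\mapsto e^\varepsilon\theta$.

**Proposition 4.3 (Uniform escape).** *There are $t_2\in(0,t_0]$, $\varepsilon_0>0$ and a function $H:(0,t_2]\to(0,\infty)$, all independent of $\alpha$, with the following property. If $0\le s<t_2$ and $0<\varepsilon<\varepsilon_0$, every solution of (2.1) started at time $s$ from $\bar\rho_s^{\,\varepsilon}$ satisfies*

$$
\bar q^L[\rho_t]\ge q_*+H(t-s)\qquad\text{for }s<t\le t_2.
$$

*Proof.* Put

$$
u_t=m(\rho_t),\qquad h_t=\bar q^L[\rho_t]-q_*,\qquad M_t=\varepsilon+\int_s^t|u_r|\,dr.
$$

All constants below are independent of $\alpha$, $s$ and $\varepsilon$. Lemma 3.1(b), (d) and the Sobolev embedding give

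$$
\|\rho_t-\bar\rho_t\|_{C^2(B_R)}\le CM_t,\qquad M_t\le\varepsilon_0+Rt_2.\tag{4.7}
$$

For small $t_2$ and $\varepsilon_0$, both $\rho_t$ and $\bar\rho_t$ lie in $\mathcal U$, and $\rho_t\ge c$ on $B_R$. The dilated density is even and its radial quantiles are multiplied by $e^\varepsilon$, so $h_s\ge c\varepsilon$.

The threshold $q_c+h_t$ lies in $[\delta_q,2\delta_q)$. The selected set is therefore the union of a centered ball inside $B_{r_0}$ and a subset of $B_1(z)$. Write

$$
u_t=(1-\pi_t)\,m'_t+\pi_t\,m''_t,
$$

where $m'_t$ and $m''_t\in B_1(z)$ are the weighted means of the two parts, and $\pi_t$ is the relative weight of the second. If $\pi_t=0$, set $m_t''=z$.

On the centered ball, $\int\theta e^{-\alpha G}\bar\rho_t=0$ by symmetry. Hence

$$
|m_t'|\le r_0\,\frac{\|\rho_t-\bar\rho_t\|_{L^\infty(B_{r_0})}}{\min_{B_{r_0}}\rho_t}\le CM_t,
$$

and therefore

$$
\pi_t-CM_t\le|u_t|\le C\pi_t+CM_t.\tag{4.8}
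$$

Lemma 4.2(a) and (4.4) give $a(\bar\rho_t)=0$. By (4.7), it follows that $|a(\rho_t)|\le CM_t$. Moreover,

$$
k(\rho_t)\cdot m_t''\ge|k_0|(|z|-1)-\tfrac14|k_0|(|z|+1)\ge|k_0|.
$$

Since $K>0$, equations (4.4) and (4.8) yield

$$
\dot h\ge|k_0|\,\pi-CM\ge c\dot M-CM.
$$

We integrate this inequality, using $h_s\ge cM_s$ and the monotonicity of $M$. For small $t_2$ we obtain

$$
h_t\ge cM_t-Ct_2M_t\ge\tfrac c2M_t.\tag{4.9}
$$

The weight $e^{-\alpha G}$ is at most one on $B_{r_0}$ and at least one on $B_1(z)$. By (4.6), (4.9) and concavity,

$$
\pi_t\ge c\min\{1,\omega(h_t)\}\ge c'\omega(M_t).
$$

A concave modulus that is not Osgood satisfies $\omega(h)/h\to\infty$ as $h\to0$. After a last reduction of $t_2$ and $\varepsilon_0$, inequality (4.8) therefore gives $\dot M\ge c\,\omega(M)$. Hence

$$
\int_0^{M_t}\frac{dh}{\omega(h)}\ge c\,(t-s).
$$

The integral converges at zero, so $M_t$ is bounded below by a positive function of $t-s$ alone. Inequality (4.9) finishes the proof. ∎

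### 4.5 Proof of Theorem 2.5

**Step 1: The convergent solution.** By Lemma 4.2(a) and $L\le L_1$, the threshold of $\bar\rho_t$ lies in $[\delta_q,q_c]$ for all $t$. Up to the single point $z$, the selected set is a centered ball inside $B_{r_0}$. Both $G$ and $\bar\rho_t$ are even on this ball, so $m(\bar\rho_t)=0$. Thus $\bar\rho$ solves (2.1). Statement (ii) follows from (4.1), since $\mathbb E\Lambda_t^2=e^{-(2\lambda-d\sigma^2)t}$.

**Step 2: The continuum.** Fix $s\in[0,t_2)$. Theorem 2.3(i) provides global solutions started at time $s$ from $\bar\rho_s^{\,\varepsilon}$. By Remark 3.2, a subsequence converges as $\varepsilon\downarrow0$ to a solution started from $\bar\rho_s$. Concatenate this limit with $\bar\rho|_{[0,s]}$, and call the result $\rho^{(s)}$. By Proposition 4.3 and (2.3),

$$
\bar q^L[\rho_t^{(s)}]=q_*\quad\text{for }t\le s,\qquad\bar q^L[\rho_t^{(s)}]\ge q_*+H(t-s)\quad\text{for }s<t\le t_2.
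$$

These solutions are pairwise distinct. Their consensus points are continuous by Remark 3.2, and they are Schwartz by Lemma 3.1(b). This proves (i).

**Step 3: The captured solution.** Let $\tilde\rho^\alpha=\rho^{(0)}$, with consensus path $u^\alpha$, and fix $T>t_2$. Suppose that at some time $t\le T$ the threshold is at least $q_c+\xi$, where $\xi>0$. Then the selected set contains $B_r(z)$ for all $r$ below a bound that depends only on $\xi$.

For $r\le1/2$, we have $G\le r^2-1$ on $B_r(z)$ and $G\ge4r^2-1$ outside $B_{2r}(z)$. Lemma 3.1(e) gives

$$
|u_t^\alpha-z|\le2r+C(r,T)\,e^{-3\alpha r^2}.\tag{4.10}
$$

Since $H$ does not depend on $\alpha$, it follows that $u_t^\alpha\to z$ as $\alpha\to\infty$ for each $t\in(0,t_2]$.

By Lemma 4.2(c), the number

$$
\xi=\tfrac12\min_{t_2\le t\le T}\big(\bar q^{\hat L}[\rho^z_t]-q_*\big)
$$

is positive. Let $T_\alpha$ be the first time in $[t_2,T]$ at which $\bar q^{\hat L}[\tilde\rho^\alpha_t]\le q_*+\xi$, and put $T_\alpha=T$ if there is none. Since $L\ge\hat L$, estimate (4.10) applies on $[t_2,T_\alpha)$. By dominated convergence, $\int_0^{T_\alpha}|u_t^\alpha-z|^2dt\to0$. Lemma 3.1(c) then gives

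$$
\sup_{t\le T_\alpha}W_2(\tilde\rho_t^\alpha,\rho^z_t)\to0.
$$

By (2.3), for large $\alpha$ we have $\bar q^{\hat L}[\tilde\rho^\alpha_{T_\alpha}]>q_*+\xi$, which forces $T_\alpha=T$. Statement (iii) follows from (4.1) with $y=z$. ∎

### 4.6 Proofs of Corollaries 2.6 and 2.7 and of Proposition 2.8

*Proof of Corollary 2.6.* Let $d\ge2$. Cover $B_R$ by finitely many bounded charts in which $L$ is, up to a constant, either a coordinate or a Morse normal form $|x|^2-|y|^2$. In such a chart, the image of Lebesgue measure under $L$ has a bounded density if $L$ is a coordinate, or if $x$ or $y$ has dimension at least two.

The only remaining case is a planar saddle. There $L$ is a product of two coordinates, and the density has a logarithmic singularity. So S3($\omega$) holds for the Osgood modulus $h\log(e+1/h)$, and Theorem 2.3 applies.

For $d=1$ and $\omega(h)=\sqrt h$, condition (4.6) prescribes $L=q_c+(\theta-z)^2$ near $z$. The function $L_1$ is strictly monotone on $B_1(z)$, so (4.6) can be met by a smooth function whose only other critical point there is a nondegenerate maximum. The resulting $L$ is Morse and satisfies S3($\omega$). ∎

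*Proof of Corollary 2.7.* Take $\rho_0^\varepsilon=\bar\rho_0^{\,\varepsilon}$ and $T=t_2$, and let $\varepsilon>0$ be small. Since $L_1$ increases strictly along rays, the threshold of $\bar\rho_t^{\,-\varepsilon}$ is below $q_c$ at all times. As in Step 1 of Section 4.5, this curve is a solution.

It is the only solution starting from $\rho_0^{-\varepsilon}$. Indeed, $V$ is Lipschitz on $[\delta_q,q_c]$. The uniqueness argument of Section 3.3 shows that any other solution agrees with it until that solution's threshold reaches $q_c$, which therefore never happens.

On the other hand, every solution starting from $\rho_0^{\varepsilon}$ has $\bar q^L[\rho_T]\ge q_*+H(T)$. By (2.3), the two sets of time-$T$ values are at $W_2$-distance at least $2c$, with $c$ independent of $\varepsilon$.

We conclude with Le Cam's two-point argument. The events that the output lies at distance less than $c$ from the first set and from the second set are disjoint. Their probabilities under the respective data sum to at most $1+N\|\rho_0^\varepsilon-\rho_0^{-\varepsilon}\|_{L^1}$. For small $\varepsilon$ this is at most $4/3$, so one of the two probabilities is at most $2/3$. ∎

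*Proof of Proposition 2.8.* Keep $\rho_0$, $L_1$ and $z$. Let $L$ be smooth, equal to $L_1$ outside $B_1(-z)$, equal to $q_c$ on the plateau $B_{1/2}(-z)$, and larger than $q_c$ on the rest of $B_1(-z)$. Let $G$ be smooth and bounded, equal to $|\theta-k_0|^2$ on $B_{r_0}$ and constant on the plateau.

Under $\rho_0$, the weighted mean $y_-$ over the ball $\{L_1\le q_c\}$ is a positive multiple of $k_0$, by axial symmetry. The weighted mean over the plateau is a negative multiple of $k_0$. Choose the value of $G$ on the plateau so that the weighted mean over the union is $y_+=-\eta k_0$, with $0<\eta<1/K(\rho_0)$. Since $a(\rho_0)=0$, the right-hand side of (4.4) at $\rho_0$ is positive for $u=y_-$ and negative for $u=y_+$.

Suppose that a solution exists. By Lemma 3.1 it is Schwartz and stays in $\mathcal U$ for a short time. On that interval, $h_t=\bar q^L[\rho_t]-q_*$ is Lipschitz, with $h_0=0$.

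As $t\to0$, the consensus point tends to $y_-$ along times with $h_t<0$, and to $y_+$ along times with $h_t\ge0$. For almost all small $t$, we thus have $\dot h_t>0$ if $h_t<0$, and $\dot h_t<0$ if $h_t\ge0$. Hence $h^2$ is nonincreasing, so $h$ vanishes on an interval. This contradicts $\dot h<0$ on $\{h=0\}$. ∎

## 5 Conclusions

The regularized mean-field CB²O equation has a unique solution under the hypotheses of [1, Theorem 2.4]. For coercive objectives and bounded $H^2$ data, the Lipschitz condition on sub-level volumes can be relaxed to an Osgood modulus and, when $2\lambda>d\sigma^2$, to no other concave modulus. Beyond that point the equation may fail to decide between the bi-level solution and an infeasible well.

Our results concern isotropic noise and absolutely continuous initial data. We have not determined which of the solutions in Theorem 2.5 a large particle system follows, or whether that choice remains random as the number of particles grows.

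## References

[1] N. García Trillos, S. Li, K. Riedl, Y. Zhu. CB²O: Consensus-based bi-level optimization. arXiv:2411.13394, 2024.

[2] R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.* 27, 2017.

[3] J. A. Carrillo, Y.-P. Choi, C. Totzeck, O. Tse. An analytical framework for consensus-based global optimization method. *Math. Models Methods Appl. Sci.* 28, 2018.

[4] N. J. Gerber, F. Hoffmann, U. Vaes. Mean-field limits for consensus-based optimization and sampling. arXiv:2312.07373, 2023.

[5] M. Fornasier, T. Klock, K. Riedl. Consensus-based optimization methods converge globally. *SIAM J. Optim.* 34, 2024.

[6] Y. Chao, X. Sun, K. Riedl, M. Khadiv, J. Etesami. Convergence of consensus-based particle methods for nonconvex bi-level optimization. arXiv:2605.19667, 2026.

[7] D. Crisan, T. G. Kurtz, Y. Lee. Conditional distributions, exchangeable particle systems, and stochastic partial differential equations. *Ann. Inst. Henri Poincaré Probab. Stat.* 50, 2014.

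[8] V. N. Kolokoltsov. Nonlinear diffusions and stable-like processes with coefficients depending on the median or VaR. *Appl. Math. Optim.* 68, 2013.

[9] M. Scheutzow. Uniqueness and non-uniqueness of solutions of Vlasov–McKean equations. *J. Austral. Math. Soc. Ser. A* 43, 1987.

[10] M. Bergerhausen, P. Nikolaev, D. J. Prömel. Non-uniqueness for McKean–Vlasov SDEs with Hölder diffusion coefficients. arXiv:2610.15017, 2026.

[11] W. F. Osgood. Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy–Lipschitz'schen Bedingung. *Monatsh. Math. Phys.* 9, 1898.

[12] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[13] H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

[14] V. I. Bogachev, M. Röckner, S. V. Shaposhnikov. On the Ambrosio–Figalli–Trevisan superposition principle for probability solutions to Fokker–Planck–Kolmogorov equations. *J. Dynam. Differential Equations* 33, 2021.
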